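\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{eg}{Example}

\newcommand{\w}{\omega}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{{\LARGE Field Size for Securing a Binary Multicast Network\\
Against One Wiretapped Channel}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guang, Lu and Fu bounded the field size for secure linear network coding by
the number $N$ of minimum-cut equivalence classes of wiretap sets. We study how
far this bound can be lowered when the wiretapper reads one channel, the secure
rate is $n-1$, and the network has a binary linear code of dimension $n$. Any
need for a larger field is then caused by security. We show that a field of
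size $O(N/\sqrt{\log N})$ always suffices. On networks of coding depth one,
$\F_{2^k}$ suffices whenever $N<k(2^k-1)$, and this field size is optimal: for
every $k\geq 30$ we construct such a network, with very many sinks, on which
the smallest alphabet of a linear secure code, scalar or vector, has size
exactly $2^k=(1+o(1))N/\log_2N$. The same network has a nonlinear secure code
with one bit per channel. On a variant of it, scalar linear codes still need
$2^k$ symbols, while a vector linear code uses two bits per channel.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{secure} network code delivers a message to all sinks of a
network and reveals nothing to a wiretapper who reads any $r$ channels. Cai and
Yeung \cite{CY} showed that a secure linear network code (SLNC) of rate $n-r$
can be obtained from an $n$-dimensional linear network code (LNC) by precoding
at the source, if the field is as large as the number of wiretap sets. The
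field size governs the cost of every coding operation, and much work has gone
into reducing it. El~Rouayheb \textit{et al.} \cite{ESS} designed the LNC and
the precoder together. Silva and Kschischang \cite{SK} used packets and
rank-metric codes. Feldman \textit{et al.} \cite{FMSS} traded rate for field
size. Guang, Lu and Fu \cite{GLF} proved that having a common minimum cut is an
equivalence relation on wiretap sets, and replaced the number of wiretap sets
by the number $N$ of classes. Guang and Yeung \cite{GY} extended this to
arbitrary collections of wiretap sets.

It is natural to ask how much of the bound $N$ is really needed. Multicast
alone may require a large field, so we separate the two costs by assuming that
the network has a \emph{binary} LNC of dimension $n$. We consider the weakest
wiretapper, $r=1$. In this setting the bound of \cite{GLF} can always be
lowered by a factor of order $\sqrt{\log N}$. No linear code can lower it by
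more than $(1+o(1))\log_2N$ in the worst case, and on networks of coding depth
one this logarithmic order is attained. The networks that prove the lower bound
also show that it is due entirely to linearity, since they have a secure binary
code built from quadratic functions. The number of sinks is unrestricted
throughout, and it is very large in our constructions. We finish with a
numerical example.

\section{The Alphabet Size of Linear Secure Codes}
\subsection{Related Works}

Let $G$ be a finite acyclic network with unit capacity channels, a source $s$,
and a nonempty set $T$ of sinks, which have no outgoing channels. Fix
$n=\w+1\geq2$. In an $n$-dimensional LNC over $\F_q$, the source has an input
$x\in\F_q^n$, channel $e$ carries $x\cdot f_e$, and the kernels $f_e$ entering
each sink span $\F_q^n$.

A \emph{secure code} over an alphabet $\mA$, $|\mA|\geq 2$, will always have
rate $\w$ and security-level $1$. That is, the message is uniform on $\mA^\w$,
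only the source has a random key, each channel carries one symbol, each sink
decodes the message without error, and the symbol on any one channel is
independent of the message. The code is \emph{linear} if $\mA$ is a finite
abelian group, the key is uniform on a finite abelian group, and all encoding
maps are homomorphisms. This covers scalar and vector linear codes over fields,
rings and modules. The term SLNC is reserved for scalar codes over a field.

For $r=1$, the method of Cai and Yeung \cite{CY} reads as follows.
\newline\noindent\textbf{Step 1:}\quad Take an $n$-dimensional LNC over $\F_q$.
\newline\noindent\textbf{Step 2:}\quad Find a nonzero $\kappa\in\F_q^n$ such
that
\begin{equation}\label{secure}
\kappa\cdot f_e\neq0\quad\text{whenever } f_e\neq0 .
\end{equation}
\noindent\textbf{Step 3:}\quad Extend $\kappa$ to a basis
$b_1,\dots,b_\w,\kappa$. For the message $(m_1,\dots,m_\w)$ and a uniform key
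$K\in\F_q$, use the input $\sum_i m_ib_i+K\kappa$.

Every nonzero symbol is masked by a nonzero multiple of $K$, so the result is
an SLNC. Following \cite{GLF}, call two channels equivalent if some single
channel is a minimum cut between $s$ and each of them, where a channel counts
as a cut between $s$ and itself. Let $N$ be the number of classes. With the
hypothesis of Step~1 made explicit, the main result of \cite{GLF} for $r=1$ is
the following.

\begin{thm}[\cite{GLF}]\label{thm_glf}
If $G$ has an $n$-dimensional LNC over $\F_q$ and $q\geq N$, then $G$ has an
SLNC over $\F_q$.
\end{thm}

A binary LNC supplies Step~1 over every $\F_{2^k}$. The refinement in \cite{GY}
compares wiretap sets of different sizes, so for $r=1$ it again gives $N$. The
bound of \cite{ESS} becomes $|T|+1$, and the scheme of \cite{SK}, applied to a
binary LNC, has alphabet size $2^n$.

The closest lower bound is that of Feldman \textit{et al.} \cite{FMSS}, who
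showed that securing a \emph{given} LNC at full rate may require a large field.
We allow all coding coefficients to be redesigned. For multicast without
security, Dougherty, Freiling and Zeger \cite{DFZ04} found networks with a
binary solution but no binary linear solution. Etzion and Wachter-Zeh \cite{EW}
found networks with a vector solution of alphabet size $q^t$ on which scalar
solutions need size $q^{\Theta(t^2)}$. Hayashi and Cai \cite{HC} showed that
nonlinear codes help under imperfect secrecy.

\subsection{Our Contributions}

We say that $G$ has \emph{depth one} if $s$ has exactly $n$ outgoing channels
and no path contains two non-sink nodes of in-degree at least two. Our first
result improves Theorem~\ref{thm_glf}.

\begin{thm}\label{thm_upper}
Suppose that $G$ has an $n$-dimensional binary LNC. Then $G$ has an SLNC over
$\F_{2^k}$ in each of the following cases:
\begin{enumerate}
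\item $G$ has depth one and $N<k(2^k-1)$;
\item $N\leq j\,2^{k-2}$ for some integer $j\geq1$ with $j^2+4j\leq k$.
\end{enumerate}
Hence a field of size $O(N/\sqrt{\log N})$ always suffices, and a field of size
at most $(2+o(1))N/\log_2N$ suffices for depth one.
\end{thm}

The next two results show that the field size in the first case is optimal.

\begin{thm}\label{thm_main}
For every $k\geq30$ there is a depth-one network $G_k$, with minimum cut
capacity $n$ to each sink and with $(k-1)2^k<N<k(2^k-1)$, such that:
\begin{enumerate}
\item $G_k$ has an $n$-dimensional binary LNC;
\item the least alphabet size of a linear secure code on $G_k$ is exactly
$2^k$;
\item $G_k$ has a nonlinear secure code over $\{0,1\}$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm_vector}
For every $k\geq30$ there is a depth-one network $G'_k$, with minimum cut
capacity $n$ to each sink and with $(k-1)2^k<N<k(2^k-1)$, such that:
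\begin{enumerate}
\item $G'_k$ has an $n$-dimensional binary LNC;
\item the least field size of an SLNC on $G'_k$ is exactly $2^k$;
\item $G'_k$ has a vector linear secure code over $\F_2^2$.
\end{enumerate}
\end{thm}

We begin with Theorem~\ref{thm_upper}. The idea is to let (\ref{secure}) fail
on a few channels and then change the coefficients of those channels. As in
\cite{KM}, decodability is tested by a determinant that is a polynomial in the
coefficients.

Given a binary LNC, call $e$ a \emph{junction} if $f_e\neq0$ and either
$\tail(e)=s$ or two channels entering $\tail(e)$ have independent kernels. If
another channel $d$ separated a junction $e$ from $s$, then $\tail(e)\neq s$
and all kernels entering $\tail(e)$ would be multiples of $f_d$, which is
impossible. So a junction is its own unique minimum cut, and \emph{there are at
most $N$ junctions}.

\begin{IEEEproof}[Proof of Theorem \ref{thm_upper}]
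Put $q=2^k$.

\noindent\textit{\textbf{Case 1.}} Take the symbols on the $n$ source channels
as the coordinates $x_1,\dots,x_n$. As the depth is one, a form with two or
more variables is computed at a junction directly from copies of the $x_i$, and
afterwards it is only copied. For uniform $\kappa\in(\F_q^*)^n$, such a form
vanishes at $\kappa$ with probability at most $1/(q-1)$. Hence for some
$\kappa$ at most $k-1$ of these junctions violate (\ref{secure}).

Let $\theta\in\F_q$ have degree $k$ over $\F_2$. To each violating form add
$\theta x_i$, where $x_i$ is one of its variables. Now (\ref{secure}) holds. At
a sink, choose $n$ channels whose binary kernels are independent. At most $k-1$
of these kernels have changed. Their new determinant is therefore a binary
polynomial in $\theta$ of degree less than $k$ with constant term $1$, so it is
nonzero.

\noindent\textit{\textbf{Case 2.}} Let $n$ imaginary channels carry
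$x_1,\dots,x_n$ into $s$. We may assume that a channel with zero kernel ignores
its inputs, and that every other real channel is a junction or copies a real
channel. For each junction $e$, fix two channels $a(e),b(e)$ entering
$\tail(e)$ with independent kernels. For $\kappa\in\F_q^n$ put
$c_e=\kappa\cdot f_e$, and let $P$ be the set of junctions with $c_e\in\F_2$.
We claim that some $\kappa$ has the following properties.
\begin{itemize}
\item[(i)] $|P|\leq j$.
\item[(ii)] No junction $e$ has both $c_{a(e)}$ and $c_{b(e)}$ in $\F_2$.
\item[(iii)] $\det\big(\diag(c_{d(e)})_{e\in S}+M\big)\neq0$ for every nonempty
$S\subseteq P$, every choice of $d(e)\in\{a(e),b(e)\}$ with
$c_{d(e)}\notin\F_2$, and every binary $S\times S$ matrix $M$.
\end{itemize}

Choose $\kappa$ uniformly. The mean of $|P|$ is at most $2N/q\leq j/2$, so (i)
fails with probability less than $1/2$. Property (ii) fails with probability at
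most $4N/q^2\leq j/q$.

Suppose that (i) holds and (iii) fails. Take $B\subseteq P$ whose kernels form
a basis of the span of the kernels of $P$. Then $P$ is the set of all junctions
with kernels in this span, so $B$ determines $P$. Fix $B$ and the values
$c_e\in\F_2$ for $e\in B$. They define an affine subspace $L$ of probability
$q^{-|B|}$, and there are at most $3^j2^{j^2}$ choices of $S$, $d$ and $M$.
Since $c_{d(e)}\notin\F_2$, the kernel $f_{d(e)}$ is outside the span of the
kernels of $B$, over $\F_2$ and hence over $\F_q$. Thus each $c_{d(e)}$ is a
nonconstant affine function on $L$, and the determinant is a polynomial on $L$
of degree exactly $|S|\leq j$. By the Schwartz--Zippel lemma \cite{Sch}, it
vanishes on at most a fraction $j/q$ of $L$. Summing over all choices, the
event in question has probability at most
\[
(1+2/q)^N\,3^j2^{j^2}\,j/q\;\leq\; j\,5^j2^{j^2}/q .
\]
The three probabilities add up to less than $1/2+j(5^j+1)/16^j<1$, which proves
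the claim.

Fix such a $\kappa$, and for $e\in P$ fix $d(e)\in\{a(e),b(e)\}$ with
$c_{d(e)}\notin\F_2$. We modify the code in topological order. Write $c'_e$ for
the new symbol on $e$ at input $\kappa$; we maintain $c'_e-c_e\in\F_2$.
Channels outside $P$ keep their binary local rules. For $e\in P$, the old local
rule gives $0$ or $1$ at input $\kappa$. If it gives $1$, keep it. If it gives
$0$, add to it $1/c'_{d(e)}$ times the symbol on $d(e)$, so that $c'_e=1$. Let
$S$ be the set of modified channels. Junctions in $P$ now have $c'_e=1$, and
the other junctions have $c'_e\notin\F_2$. So (\ref{secure}) holds.

Suppose that an input $x\neq0$ gives zero on all channels entering some sink.
Let $u_e$, $e\in S$, be the terms added by the modification at this input.
Every symbol is a binary combination of the coordinates of $x$ and $u$. The
sink has $n$ independent binary kernels, so each coordinate of $x$ is a binary
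combination of the $u_e$. In particular $u\neq0$, and the symbol on $d(e)$
equals $(Mu)_e$ for a binary matrix $M$. That symbol also equals
$c'_{d(e)}u_e$. Since $c'_{d(e)}-c_{d(e)}\in\F_2$, this contradicts (iii).
Hence every sink can decode.
\end{IEEEproof}

We now construct $G_k$ and $G'_k$. Each network comes with two reference codes,
an insecure binary LNC $\mC_0$ and a secure code $\mC_1$. We attach a sink to
every set of channels from which both codes can be decoded, in the manner of
the matroidal networks of \cite{DFZ07}. For any linear secure code over a small
alphabet, we shall then find a nonzero codeword that vanishes at one of these
sinks.

The $n$ channels leaving $s$ are called \emph{variables}. A \emph{gate} is a
node that is fed by at least two variables and has one outgoing channel.
Variables and gate outputs are the \emph{principal channels}. Each principal
channel ends at a node of in-degree one, from which the gates and sinks that
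use it are fed.

The alphabet of $\mC_1$ is $\F_2$ on $G_k$ and $\F_2^2$ on $G'_k$. In $\mC_1$,
a special variable $x_*$ carries a uniform key $K$, and every other variable
$u$ carries $K+m_u$, where $m_u$ is a message symbol. Every gate sends $K$ plus
a function of the message. We specify only this function below. In both
reference codes, nodes of in-degree one copy their input.

\noindent\textbf{Construction:}
\newline\noindent\textbf{Step 1 (terminals):}\quad Besides $x_*$, create the
following variables, called \emph{terminals}.
\begin{itemize}
\item There are $k-1$ \emph{blocks} of $k$ terminals each. For each subset $v$
of a block with $|v|\geq2$, a \emph{block gate} $Y_v$ is fed by the terminals
in $v$. It sends their sum in $\mC_0$. In $\mC_1$ it copies the first of them.
\item There are $k-1$ \emph{cells}. In $G'_k$ a cell is one terminal. In $G_k$
a cell has four terminals $x_1,\dots,x_4$, and for $i=2,3,4$ a \emph{star gate}
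fed by $x_1,x_i,x_*$. This gate computes $x_1+x_i$ in $\mC_0$ and $m_1+m_i$ in
$\mC_1$.
\item There are $2k^2$ \emph{free} terminals.
\end{itemize}
In all there are at most $4k^2$ terminals.
\newline\noindent\textbf{Step 2 (adders):}\quad Create two \emph{pools},
numbered $0$ and $1$, of $9k^2$ gates each, called \emph{adders}. Every adder
has its own \emph{ports}. A port $a$ consists of a new variable $z_a$ and a
gate $y_a$ fed by $z_a$, by $x_*$, and by one or two terminals. The gate $y_a$
computes $z_a+g^0_a$ in $\mC_0$ and $m_{z_a}+g^1_a$ in $\mC_1$. The adder is
fed by $x_*$ and by the variables $z_a$ of its ports. It computes $\sum_az_a$
in $\mC_0$ and $\sum_am_{z_a}$ in $\mC_1$. Each adder has the following ports.
\begin{itemize}
\item On every terminal $t$ it has five \emph{plain} ports, with $g^0_a=x_t$.
The first four have $g^1_a=m_t$. For the fifth, $g_a^1$ is $m_t$ with its
coordinates reversed (which is $m_t$ itself on $G_k$).
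\item On every cell of $G_k$ it has six \emph{product} ports, one for each pair
$x_h,x_i$ of terminals of the cell, with $g^0_a=0$ and $g^1_a=m_hm_i$.
\item On every cell $t$ of $G'_k$ it has two \emph{extra} ports, with
$g^0_a=x_t$. Their functions $g^1_a$ are $(0,m_t^{(1)})$ and $(0,m_t^{(2)})$,
where $m_t=(m_t^{(1)},m_t^{(2)})$.
\end{itemize}
The fourth and fifth plain ports are \emph{reserved}. All other ports are
\emph{working} ports.
\newline\noindent\textbf{Step 3 (sinks):}\quad Call a set of principal channels
\emph{admissible} if its symbols determine all $n$ variables, both in $\mC_0$
and in $\mC_1$. For every admissible set, add a sink fed by that set.

The networks have depth one. By Step~3, $\mC_0$ is an $n$-dimensional binary
LNC, so every sink has minimum cut capacity $n$. Every channel of $\mC_1$ is
masked by $K$, so $\mC_1$ is a secure code of rate $n-1$. On $G'_k$ it is
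$\F_2$-linear.

Each class of channels contains exactly one principal channel. The blocks
contribute $(k-1)(2^k-1)$ principal channels. There are at most
$18k^2(20k^2+6k)\leq378k^4$ ports, each contributing two, and fewer than $k^4$
further principal channels. For $k\geq30$ we obtain
\begin{equation}\label{count}
(k-1)2^k<N\leq(k-1)2^k+757k^4<k(2^k-1).
\end{equation}
By Theorem~\ref{thm_upper}, both networks have an SLNC over $\F_{2^k}$.

It remains to exclude smaller alphabets. From now on, \emph{assume that we are
given a linear secure code on $G_k$, or an SLNC on $G'_k$, over an alphabet
$\mA$ with $|\mA|<2^k$.} A \emph{word} is an element of $\mA^n$, viewed as a
list of values of the variables. Each gate applies a homomorphism to the
variables that feed it. Its \emph{coefficient} on a variable is the
corresponding endomorphism of $\mA$. Let $H$ be the group of words sent when
the message is zero. Three lemmas are needed.

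\begin{lemma}\label{lem_form}
The given code has the following properties.
\begin{enumerate}
\item No nonzero word vanishes on an admissible set that contains $x_*$.
\item The coefficient of $z_a$ is invertible, both in $y_a$ and in the adder of
$a$. So is the coefficient of the terminal in a plain port, and of each
terminal in a star gate.
\item Every variable and every block gate maps $H$ isomorphically onto $\mA$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $W$ be the group of all words that are sent. The set of all variables is
admissible, so a word of $W$ determines the message. Hence
$|W|=|\mA|^{n-1}|H|$, and $|H|\leq|\mA|$. Security means that each channel has
the same image on $W$ as on $H$. Applied to the $n$ variables, this gives
$|W|\leq|H|^n$. It follows that $|H|=|\mA|$, that $W=\mA^n$, and that every
variable maps $H$ bijectively onto $\mA$.

A word that vanishes on an admissible set is decoded as the zero message, so it
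lies in $H$. If it also vanishes on $x_*$, it is zero. This proves 1).

Let $u\neq x_*$ be a variable and $e$ a gate. Suppose that $e$ and the
variables other than $u$ form an admissible set. Applying 1) to words supported
on $u$ shows that the coefficient of $u$ in $e$ is injective, and hence
invertible. This covers every pair listed in 2). It also covers the first
terminal of a block gate. So a block gate maps $W$, and therefore $H$, onto
$\mA$. As $|H|=|\mA|$, this proves 3).
\end{IEEEproof}

Fix a prime $p$ dividing $|\mA|$, and let $V=\{a\in\mA:pa=0\}$. This is a
nonzero vector space over $\F_p$, and all coefficients preserve it. We shall
build a word $c\in V^n$ with $c_*=0$, starting with its values on the
terminals.

For a port $a$, let $\zeta_a(c)$ be the unique value of $z_a$ that makes $y_a$
vanish. Let $\varphi_a(c)$ be its image under the coefficient of $z_a$ in the
adder. Thus $\varphi_a$ is an additive function of the terminals of $a$. For a
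plain port on $t$, it is an invertible function of $c_t$. For a set $S$ of
ports of one adder, put
\[
\varphi_S=\sum_{a\in S}\varphi_a,\qquad g^i_S=\sum_{a\in S}g^i_a\quad(i=0,1).
\]

To \emph{spend} an adder on a set $S$ with $\varphi_S(c)=0$ means to give $z_a$
the value $\zeta_a(c)$ for $a\in S$, and the value $0$ for its other ports. The
word $c$ then vanishes on
\begin{equation}\label{zeros}
\text{the adder},\qquad y_a\ \ (a\in S),\qquad z_a\ \ (a\notin S).
\end{equation}
In the reference code $\mC_i$, the sum of the symbols on the channels
(\ref{zeros}) is $g^i_S$, once the key has been removed with $x_*$ if $i=1$.

At any stage of the construction of $c$, call a function \emph{known in
$\mC_i$} if it can be computed in $\mC_i$ from the principal channels on which
$c$ has already been made to vanish. These include $x_*$. Let $w$ be an unspent
adder of pool $i$. A set $S$ of working ports of $w$, all of whose terminals
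have been given values, is \emph{null} if the first coordinate of $g^i_S$ is
known in $\mC_i$. (For one-bit symbols, the first coordinate is the symbol
itself.) Put
\[
\Sigma_w=\{\varphi_S(c):\ S\text{ is a null set of }w\}.
\]
The set $\Sigma_w$ can only grow as we proceed. If $p=2$, it is a subspace of
$V$, because null sets are closed under symmetric difference. We call $w$
\emph{saturated} if $\Sigma_w=V$.

The next lemma says that one block or cell can enlarge $\Sigma_w$. A block is a
binary projective space, the extremal configuration in the Bose--Burton theorem
\cite{BB}.

\begin{lemma}\label{lem_local}
Let $p=2$, let $w$ be an unspent adder of pool $i$, and let $\ell:V\to\F_2$ be
a nonzero linear functional. Take an unassigned block if $i=0$, or an
unassigned cell if $i=1$. Its terminals can be given values so that $w$ has a
null set $S$ with $\ell(\varphi_S(c))=1$.
\end{lemma}
\begin{IEEEproof}
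For a terminal $t$, let $\lambda_t=\ell\circ\varphi_a$, where $a$ is the first
plain port of $w$ on $t$. This is a nonzero functional of $c_t$.

\noindent\textit{\textbf{Case 1: a block.}} Let $H_2=H\cap V^n$. By
Lemma~\ref{lem_form}, every variable and every block gate maps $H_2$
isomorphically onto $V$. In particular $\dim H_2\leq k-1$. The $k$ functionals
$\lambda_t$ of the block are therefore dependent on $H_2$. So for some nonempty
subset $v$ of the block, $\Lambda=\sum_{t\in v}\lambda_t$ vanishes on $H_2$. No
single $\lambda_t$ vanishes on $H_2$, so $|v|\geq2$.

Choose values $c'$ on the block with $\Lambda(c')=1$, and choose $h\in H_2$
with $Y_v(h)=Y_v(c')$. Give the block the values $c'-h$. Then $Y_v$ vanishes,
so $\sum_{t\in v}x_t$ is known in $\mC_0$. The first plain ports on the
terminals of $v$ form a null set $S$, and
$\ell(\varphi_S(c))=\Lambda(c'-h)=1$.

\noindent\textit{\textbf{Case 2: a cell of $G_k$.}} Suppose that the assertion
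fails. For the product port $a$ on $x_h,x_i$, write
$\ell(\varphi_a(c))=\mu_{hi}(c_h)+\mu_{ih}(c_i)$ with linear $\mu_{hi}$ and
$\mu_{ih}$. Choose $c_1$ with $\lambda_1(c_1)=1$. For $h=2,3,4$, choose $c_h$
so that the star gate on $x_1,x_h$ vanishes.

Let $h\neq i$ be in $\{2,3,4\}$. Give $x_1,x_h$ the values $c_1,c_h$, and give
the other two terminals the value $0$. Then $m_1+m_h$ and $m_i$ are known, and
so is their product $m_1m_i+m_hm_i$. The two corresponding product ports form a
null set. By our supposition,
\begin{equation}\label{mu}
\mu_{hi}(c_h)=\mu_{1i}(c_1).
\end{equation}

Now use instead all four values $c_1,\dots,c_4$. Then $u_h=m_1+m_h$ is known
for $h=2,3,4$. Since $m_1^2=m_1$, we have
\[
u_2u_3+u_2u_4+u_3u_4=m_1+m_2m_3+m_2m_4+m_3m_4 .
\]
Hence the first plain port on $x_1$ and the three product ports on
$x_2,x_3,x_4$ form a null set $S$. By (\ref{mu}),
\[
\ell(\varphi_S(c))
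=\lambda_1(c_1)+\sum_{\substack{h,i\in\{2,3,4\}\\h\neq i}}\mu_{hi}(c_h)
=1+2\sum_{i=2}^4\mu_{1i}(c_1)=1,
\]
which is a contradiction.

\noindent\textit{\textbf{Case 3: a cell $t$ of $G'_k$.}} Here $V=\mA$ is a
field and the coefficients are scalars. The gates of the two extra ports of $w$
on $t$, together with all variables other than $t$, form an admissible set. By
Lemma~\ref{lem_form}, one of these ports, say $a$, has a nonzero coefficient on
$t$. Then $\varphi_a$ is a bijective function of $c_t$. The set $\{a\}$ is
null, since the first coordinate of $g^1_a$ is $0$. Choose $c_t$ with
$\ell(\varphi_a(c))=1$.
\end{IEEEproof}

There are many more adders than blocks. We therefore pass each gain from one
adder to the others through the free terminals. For odd $p$ we use instead a
variant of the random subset-sum argument of Erd\H{o}s and R\'enyi \cite{ER}.

\begin{lemma}\label{lem_sat}
One can give values to some terminals, and spend some adders, so that each pool
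contains at least $8k^2$ unspent saturated adders.
\end{lemma}
\begin{IEEEproof}
\noindent\textit{\textbf{Case 1: $p=2$.}} We treat the pools separately. Pool
$0$ uses the blocks, pool $1$ uses the cells, and each pool uses $k^2$ of the
free terminals. Run rounds $d=0,1,\dots,\dim V-1$; there are at most $k-1$ of
them. At the start of round $d$, every unspent adder of the pool has
$\dim\Sigma_w\geq d$. Call it \emph{low} if equality holds, and \emph{high}
otherwise.

If some adder $w$ is low, apply Lemma~\ref{lem_local} with a functional that
vanishes on $\Sigma_w$. This uses one block or cell and makes $w$ high. Then
repeat the following step as long as a low adder remains.

Take a high adder $w$ and an unassigned free terminal $t$. Let $a$ be the
fourth plain port of $w$ on $t$. For a null set $S$ of $w$, we can choose $c_t$
so that $\varphi_a(c)=\varphi_S(c)$, and spend $w$ on $S\cup\{a\}$. The first
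coordinate of $g^i_a$ then becomes known, where $i$ is the number of the pool.
So the first plain port on $t$ becomes a null set for every unspent adder $w'$
of the pool. The value of this port is the image of $\varphi_S(c)$ under an
invertible linear map. If $\varphi_S(c)$ is uniform in $\Sigma_w$, that image
is uniform on a subspace of dimension greater than $d$. For low $w'$, it lies
outside $\Sigma_{w'}$ with probability at least $1/2$. We choose $S$ so that at
least half of the low adders become high. In particular, a high adder is
available for the next step.

As $9k^2<2^k$, a round has at most $k$ such steps. In total we spend at most
$k^2$ adders of the pool and use at most $k^2$ free terminals. After the last
round, all its unspent adders are saturated.

\noindent\textit{\textbf{Case 2: $p$ is odd.}} Give the $2k^2$ free terminals
independent uniform values in $V$. Fix an adder $w$. On a free terminal $t$,
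let $\varphi_1,\varphi_2,\varphi_3$ be the values of its three working ports.
Any two of these ports have functions that add up to zero, in both reference
codes. Hence $\Sigma_w$ contains the sum, over all free terminals, of the sets
\[
D_t=\{0,\ \varphi_1+\varphi_2,\ \varphi_1+\varphi_3,\ \varphi_2+\varphi_3\}.
\]

Let $\Sigma\subseteq V$ be a fixed nonempty set of density $\sigma$, and let
$\sigma'$ be the density of $\Sigma+D_t$. The function
$\beta(a)=|(\Sigma+a)\setminus\Sigma|/|V|$ is even and subadditive, and its
mean over $V$ is $\sigma(1-\sigma)$. The element
\[
(\varphi_1+\varphi_2)+(\varphi_1+\varphi_3)-(\varphi_2+\varphi_3)=2\varphi_1
\]
is uniform on $V$, and $\beta(a)\leq\sigma'-\sigma$ for $a\in D_t$. Therefore
$\mathbb{E}[\sigma'-\sigma]\geq\sigma(1-\sigma)/3$. Put $\Phi=1/\sigma-1$ and
$\Phi'=1/\sigma'-1$. Since $\sigma'\leq4\sigma$,
\[
\mathbb{E}[\Phi-\Phi']\geq
\frac{\mathbb{E}[\sigma'-\sigma]}{4\sigma^2}\geq\frac{\Phi}{12}.
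\]

Start from $\Sigma=\{0\}$ and add the independent sets $D_t$ one at a time. The
final $\Phi$ has mean at most $|V|(11/12)^{2k^2}\leq|V|2^{-k^2/4}$. A proper
subset of $V$ has $\Phi>1/|V|$. So $w$ fails to be saturated with probability
at most $2^{2k-k^2/4}$. There are $18k^2<2^{k+1}$ adders, and $3k+1<k^2/4$.
Hence some choice of values saturates all of them.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems \ref{thm_main} and \ref{thm_vector}]
We have already verified every assertion except the lower bounds. Apply
Lemma~\ref{lem_sat} to the assumed code, and give all remaining terminals the
value $0$. Some terminal has a nonzero value, since otherwise no adder would be
saturated.

Fix a pool $i$. There are at most $8k^2$ pairs consisting of a terminal $t$ and
the index, four or five, of a reserved port. To each pair allot a different
unspent saturated adder of the pool, and let $a$ be the corresponding reserved
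port of that adder. By saturation, the adder has a null set $S$ with
$\varphi_S(c)=-\varphi_a(c)$. Spend it on $S\cup\{a\}$. The first coordinate of
$g^i_a$ becomes known in $\mC_i$. The two reserved ports on $t$ reveal all
coordinates of $t$, so every terminal is now known in $\mC_i$. Do this for both
pools, and spend the remaining adders on the empty set.

This completes a nonzero word $c$. Let $Z$ be the set of principal channels on
which it vanishes. Then $Z$ contains $x_*$ and determines all terminals in both
reference codes. By (\ref{zeros}), it also contains $z_a$ or $y_a$ for every
port $a$, so it determines every $z_a$. Thus $Z$ is admissible, which
contradicts Lemma~\ref{lem_form}. Hence $|\mA|\geq2^k$.
\end{IEEEproof}

By (\ref{count}), $2^k=(1+o(1))N/\log_2N$ on both networks. So for $r=1$ and
networks with an $n$-dimensional binary LNC, the worst-case alphabet size of
linear secure codes is $\Theta(N/\log N)$ at depth one. At unrestricted depth
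it lies between the orders $N/\log N$ and $N/\sqrt{\log N}$. We have not closed
this gap, and we make no claim for $r\geq2$.

Guang, Lu and Fu \cite{GLF} expected the packet scheme of \cite{SK} to need a
larger field than their scalar construction. For that particular scheme, our
networks bear this out. Theorem~\ref{thm_vector} shows, however, that packets
designed for the network can be smaller than every scalar code by an unbounded
factor. The following example compares the bounds.

\begin{eg}
Take $k=32$. By (\ref{count}), the networks $G_{32}$ and $G'_{32}$ have about
$1.3\times10^{11}$ classes, with $2^{36}<N<2^{37}$. Each has more than $10^8$
ports, so $n>10^8$. Both multicast $n$ bits with a binary LNC. The numbers of
bits per channel for secure multicast at rate $n-1$ are as follows.
\begin{itemize}
\item The scheme of \cite{SK}, applied to the binary LNC, uses more than $10^8$
bits.
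\item Theorem~\ref{thm_glf}, applied to the binary LNC, gives $37$ bits.
\item Theorem~\ref{thm_upper} gives $32$ bits. This is optimal among all linear
codes on $G_{32}$, and among scalar linear codes on $G'_{32}$.
\item A vector linear code on $G'_{32}$ uses $2$ bits, and a nonlinear code on
$G_{32}$ uses $1$ bit.
\end{itemize}
\end{eg}

\end{document}
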